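# SHORT PROOFS FOR PLANAR DENSITY-BASED CLUSTERING IN A CONSTANT NUMBER OF MAPREDUCE ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Aghamolaei and Ghodsi (2025) is that DBSCAN in the Euclidean plane can be solved in $O(1)$ MapReduce rounds if the density threshold is constant and every connected component has constant diameter and fits in one machine. We prove this theorem in two paragraphs, by copying each point to a constant number of windows and clustering each window on one machine.

A second, independent proof keeps the constant threshold and drops all assumptions on the components. It therefore also covers their theorem on unit disk graphs, whose hypotheses are different. Both algorithms are exact and deterministic, and use linear total memory and $O(n^\eta)$ memory per machine, for any fixed $0<\eta<1$. The first proof quotes only parallel sorting and prefix sums. The second also quotes the sequential planar separator theorem.

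**Keywords:** DBSCAN, massively parallel computation, unit disk graph, planar separator.

## 1. Introduction

DBSCAN [2] forms clusters by linking nearby points that lie in dense regions. Computing it in MapReduce raises two difficulties: there can be quadratically many links, and the clusters are connected components, for which no constant-round algorithm is known in general graphs.

Aghamolaei and Ghodsi [1] treat the planar problem under restrictions on the components. They build a Yao-graph spanner, merge approximate components over a hierarchy of grids, and correct the result with polygonal range queries. We show that none of these steps is needed.

### 1.1. Problem Definition.

The input is a set $P$ of $n$ points in the plane, a radius, which we scale to $1$, and a positive integer $f$. Write $|pq|$ for the Euclidean distance. DBSCAN has three parts:

- **Core points:** A point $p$ is *core* if at least $f$ points of $P$, including $p$, are within distance $1$ of it. (To leave $p$ out of the count, increase $f$ by one.)
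- **Connected components:** Let $D$ be the graph on the core points with an edge $pq$ whenever $|pq|\le 1$. Each component of $D$ defines a cluster, and its points must receive a common label that no other cluster has.
- **Border points:** Each non-core point receives the labels of the core points within distance $1$ of it. If there are none, it is noise.

For $f=1$ every point is core, and the problem is to find the connected components of a unit disk graph.

### 1.2. Literature Review.

The main result of [1], as stated in its abstract, assumes that $f$ is constant and that each component has constant diameter and fits in one machine. The connectivity theorem in the body of that paper [1, Theorem 3.7] assumes instead that the machines have memory $\Omega(\sqrt n)$ and that the components consist of a sublinear number of convex pieces of polylogarithmic diameter. We cover both statements. We do not discuss biconnected components, which [1] adds as an optional step after DBSCAN.

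**1.2.1. Grid Algorithms for DBSCAN.** Grids whose cells are cliques, and the resulting treatment of core and border points, are standard [3, 4, 5]. Testing two cells for an edge through the envelope of their disks appears in [4, 5], where the idea is credited to Bose et al. Overlapping partitions are used in practical systems [6, 7], which follow the local clustering with a merging phase. Gan, Wirth and Zhang [8] compute *approximate* DBSCAN in any fixed dimension in $O(1)$ rounds; in the plane they need memory $n^\eta$ with $\eta>4/5$.

**1.2.2. Embedded Planar Graphs in MapReduce.** Holm and Tětek [9] solve connectivity for planar graphs with a straight-line drawing in $O(1)$ rounds with memory $n^{2/3+\epsilon}$. They compute separators in a coarse version of the graph that fits in one machine. Chang and Zheng [10] reduce the memory to $n^\eta$ for every $\eta>0$ by recursing twice, first on the pieces and then on a compressed graph. This requires geometric cuttings and algorithms that redraw the compressed pieces and glue the drawings together.

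The Delaunay edges of length at most $1$ on the core points have the same components as $D$ [3, 4], and a randomized constant-round algorithm computes the Delaunay triangulation [11]. So a constant-round algorithm with no assumptions on the components can already be assembled from [10] and [11]. Our contribution is the simpler proof, which uses neither result.

### 1.3. Hardness of Connectivity in MRC.

Distinguishing one cycle from two is conjectured to take $\Omega(\log n)$ rounds with memory $n^\eta$ (see [12]). The conjecture concerns graphs given only by their edges, and does not apply when a drawing is available [9]. We use the coordinates to obtain a suitable ordering of the vertices, and this ordering is all that our connectivity algorithm needs.

### 1.4. Contributions.

Assume $f=O(1)$.

- **Small components (Theorem 3.1):** If the components have constant diameter and fit in a machine, one map step and one reduce step solve DBSCAN. This is the main result of [1].
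- **Arbitrary components (Theorem 3.6):** Planar DBSCAN takes $O(1)$ rounds whatever the components are. The case $f=1$ gives the guarantee of [1, Theorem 3.7] without its assumptions on pieces, and with memory $n^\eta$ for any fixed $\eta>0$.

The second proof borrows the coarse separator from [9] and the double recursion from [10]. The step that we have not seen elsewhere is to replace the drawing by a few vertex lists whose paths can be added to the graph without destroying planarity. This property passes to both recursive calls by taking minors, so nothing is ever redrawn.

## 2. Preliminaries

### 2.1. Definitions from Graph Theory.

Graphs are simple: loops and repeated edges are discarded after a contraction. A *minor* is obtained by deleting vertices and edges and contracting edges. Minors of planar graphs are planar, and a planar graph on $k$ vertices has at most $3k$ edges. The following result is used only in Section 3.4.

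**Separator theorem** (Lipton and Tarjan [14]). *Given a planar graph on $k$ vertices and $0<\epsilon\le1$, one can find in polynomial time a set of $O(\sqrt{k/\epsilon})$ vertices whose removal leaves no component with more than $\epsilon k$ vertices.*

We take $\epsilon=k^{-1/3}$, so the separator and each remaining component have $O(k^{2/3})$ vertices.

### 2.2. The MapReduce Model.

Fix $0<\eta<1$ and an integer $m$ with $n^\eta\le m\le n$. There are $O(n/m)$ machines with $O(m)$ words each. In a round, each machine performs a polynomial-time computation, then sends and receives $O(m)$ words. A word can hold a coordinate, and arithmetic, including floors and square roots, is exact. For $m=\Theta(n^\eta)$, this is massively parallel computation (MPC) with linear total memory, which meets the requirements of the MapReduce class (MRC) [1, 15]. Hidden constants may depend on $\eta$ and on any parameter declared constant. We may assume that $n$, and hence $m$, exceeds any given constant.

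On $O(n)$ records of constant size, sorting [16] and prefix sums under an associative operation [17] take $O(1)$ deterministic rounds. Sorting by key and then taking prefix sums gives three more constant-round operations:

- **Aggregate:** For each key, count or rank its records, select the least one, or remove duplicates.
- **Look up:** Each record obtains an $O(1)$-word value stored under a key of its choice.
- **Gather:** If each key has $O(m)$ records, move them all to the machine that holds the first of them in sorted order.

Independent instances of total size $O(n)$ can share these operations, by including the name of the instance in each key.

### 2.3. The Grid.

The *cell* $(i,j)$, for integers $i$ and $j$, is the square $[\frac i5,\frac{i+1}5)\times[\frac j5,\frac{j+1}5)$. Two cells are *near* if their distance is at most $1$. Each cell is near $O(1)$ cells, including itself. A cell is *sparse* if it contains fewer than $f$ points of $P$.

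Cells have diameter less than $1$. Hence the core points of any cell form a clique in $D$, and all points of a non-sparse cell are core.

## 3. Algorithms for DBSCAN in MRC

Section 3.1 is a complete proof of the main result of [1]. Sections 3.2 to 3.6, which do not depend on it, handle arbitrary components.

### 3.1. DBSCAN with Small Components.

Let $\Delta$ bound the diameter of every component of $D$. The diameter may be measured in edges or in Euclidean distance; in either case, any two points of a component are within distance $\Delta$. The idea is that the labels in a cell depend only on a small window around it.

**Algorithm 1** DBSCAN by Windows

```
Input: a point set P, a threshold f, a diameter bound Δ
Output: the DBSCAN labels of P
1: Emit (c, p) for each p in P and each cell c within distance Δ+2 of p.
2: for each key c in parallel do
3:     Gather the set W(c) of points with key c.
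4:     Solve DBSCAN on W(c), labeling each cluster by its
       lexicographically least core point.
5:     Output the labels of the points that lie in c.
```

**Theorem 3.1.** *Suppose $f=O(1)$ and every component of $D$ has $O(m)$ points and diameter at most $\Delta=O(1)$. Then Algorithm 1 solves DBSCAN in $O(1)$ rounds.*

*Proof.* A sparse cell has fewer than $f$ points, and the points of any other cell lie in a single component. So every cell has $O(m)$ points. Each window $W(c)$ meets $O(1)$ cells, and each point belongs to $O(1)$ windows. Thus there are $O(n)$ records, with $O(m)$ per key, and they can be gathered in $O(1)$ rounds. All other steps are local.

A point that is core in $W(c)$ is core in $P$, so the graph built on $W(c)$ is an induced subgraph of $D$. Let $p\in P\cap c$, and let $C$ be a component of $D$ with a point within distance $1$ of $p$. All of $C$ is within distance $\Delta+1$ of $p$, so $W(c)$ contains every point of $P$ within distance $1$ of $C$. Hence all points of $C$ are core in $W(c)$, and $C$ is a component there as well. Therefore $p$ has the same core points within distance $1$ in $W(c)$ as in $P$, with the same components and the same labels. □

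### 3.2. Core Points and Border Points.

Only the points of sparse cells need a range count. A sparse cell is small enough to be copied to all the points around it.

**Lemma 3.2.** *For $f=O(1)$, the core points can be found in $O(1)$ rounds. Given their labels, the other points can be labeled in $O(1)$ further rounds.*

*Proof.* Count the points of each cell, and store each nonempty sparse cell as one record of $O(f)$ words. Each $q\in P$ looks up the sparse cells near its own and emits $(p,q)$ for each of their points $p$ with $|pq|\le1$. This lists, in $O(n)$ records, all pairs at distance at most $1$ whose first point is in a sparse cell. Counting by $p$ decides which of those points are core. The points of non-sparse cells are all core. Finally, each pair $(p,q)$ with $p$ non-core and $q$ core looks up the label of $q$ and assigns it to $p$. □

### 3.3. One Edge for Each Pair of Cells.

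Since the core points of a cell form a clique, one edge of $D$ between two cells is as good as all of them. We find such an edge by the standard divide-and-conquer search for row maxima in a monotone matrix (see [13]), with $m$ branches at each step.

Let $A$ and $B$ be the nonempty sets of core points of two distinct near cells $(i,j)$ and $(i+u,j+v)$. After exchanging the axes or the cells if necessary, $u\ge |v|$ and $u\ge1$. The vertical gap between the cells is at most the horizontal gap, so it is at most $1/\sqrt2$. Being a multiple of $1/5$, it is at most $3/5$. Hence $a_x<b_x$ and $|a_y-b_y|\le1$ for all $a\in A$ and $b\in B$. It follows that

$$|ab|\le 1\iff b_x\le g(a,b),\qquad\text{where } g(a,b)=a_x+\sqrt{1-(b_y-a_y)^2}.$$

Order $A$ and $B$ by $y$-coordinate, breaking ties by $x$-coordinate. Let $\alpha(b)$ be the first point of $A$ that maximizes $g(\cdot,b)$. If $b$ has a neighbor in $A$, then $\alpha(b)$ is one.

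**Algorithm 2** An Edge Between Two Cells

```
Input: the ordered sets A and B
Output: an edge of D between A and B, if there is one
1: Start with the single task (A, B).
2: while tasks remain, for each task (A', B') in parallel do
3:     Let s = min(m, |B'|). For j = 1..s, let the pivot b_j be the
       point of rank ⌈j|B'|/s⌉ in B'.
4:     For j = 1..s, find the first a_j in A' that maximizes g(·, b_j).
5:     Replace the task by the tasks (A_j, B_j) with B_j nonempty, where
           A_j = {a in A' : a_(j-1) ≤ a ≤ a_j},
           B_j = {b in B' : b_(j-1) < b < b_j},   and a_0 = b_0 = -∞.
6: Return one of the computed pairs (a_j, b_j) at distance ≤ 1, if any.
```

**Lemma 3.3.** *In $O(1)$ rounds, one can select an edge of $D$ between every two distinct cells that are joined by one.*

*Proof.* First we show that $\alpha$ is nondecreasing. For $a<a'$ and $b<b'$, concavity of $\sqrt{1-t^2}$ on $[-1,1]$ gives

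$$g(a,b)+g(a',b')\ge g(a',b)+g(a,b').$$

If $\alpha(b)=a'$ and $\alpha(b')=a$, then $g(a',b)>g(a,b)$ and $g(a,b')\ge g(a',b')$, which contradicts this inequality.

By induction, every task satisfies $\alpha(B')\subseteq A'$: this property gives $a_j=\alpha(b_j)$, and monotonicity passes it on to the new tasks. Since $|B_j|\le|B'|/m$, every point of $B$ has been a pivot after at most $1+\log_m n=O(1)$ iterations. So Algorithm 2 is correct.

Run it on all pairs of near cells with core points at once. The initial tasks have total size $O(n)$. This size never grows, because Line 5 removes $s$ points of $B'$ and makes fewer than $s$ extra copies of points of $A'$.

Lines 3 and 5 need only sorting and prefix sums. For Line 4, cut $A'$ into blocks of $m$ points, the last possibly shorter. The last block takes the pivots themselves. In every other block, the $j$-th point looks up $b_j$, for $j\le s$. Gather each block with its pivots, find its best candidate for each pivot locally, and aggregate the candidates by pivot. This uses $O(|A'|+|B'|)$ records and $O(1)$ rounds. □

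### 3.4. Connected Components of Threaded Graphs.

Suppose the vertices of a graph $G$ are partitioned into ordered lists, and each vertex knows its list and its rank. Let $G^+$ be $G$ with an edge added between every two consecutive vertices of each list. We say that $G$ is *threaded* by the lists if $G^+$ is planar. The added edges only help to divide the graph; the components we want are those of $G$.

**Algorithm 3** Connected Components of a Threaded Graph

```
Input: a graph G on N vertices, threaded by at most m lists
Output: each component of G labeled by one of its vertices
1: if N ≤ m then gather G, solve it locally, and return.
2: Cut each list into runs of ⌈N/m⌉ consecutive vertices, the last
   possibly shorter.
3: Form the graph Q on the runs, in which two runs are adjacent if an
   edge of G joins them. Gather Q and apply the separator theorem.
4: Let S be the union of the separator runs. Let V_1, ..., V_k be the
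   unions of the runs in the remaining components of Q.
5: Recurse on all G[V_i] in parallel, with the runs in V_i as lists.
6: Form G' on S: contract each component X of G - S into its least
   neighbor s(X) in S, or delete X if it has no neighbor in S.
7: Recurse on G', with the runs in S as lists.
8: Give each contracted X the label of s(X). A deleted X keeps its label.
```

**Theorem 3.4.** *If $G$ has $O(n)$ vertices and is threaded by at most $m$ lists, then Algorithm 3 finds its connected components in $O(1)$ rounds.*

*Proof.* Let $N>m$. There are at most $m$ full runs and at most one shorter run per list, so $Q$ has at most $2m$ vertices. Each run is a path in $G^+$, so $Q$ is a minor of $G^+$. Thus $Q$ is planar and fits in one machine. By the separator theorem, each of $S,V_1,\dots,V_k$ consists of $O(m^{2/3})$ runs, and each run has at most $2N/m$ vertices. Since $m$ is large, each of these sets has at most $m$ runs and at most $N/m^{1/4}$ vertices.

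Both recursive calls receive threaded graphs. Indeed, $G[V_i]^+$ is a subgraph of $G^+$. To obtain $(G')^+$, take the subgraph of $G^+$ formed by $G$ and the paths along the runs of $S$, and perform Line 6 on it. Each set $X\cup\{s(X)\}$ is connected in $G$, so this only deletes vertices and contracts edges. Hence $(G')^+$ is a minor of $G^+$ and is planar.

No edge of $G$ joins two different sets $V_i$, so by induction Line 5 finds the components of $G-S$. Those without a neighbor in $S$ are components of $G$. Contracting edges preserves connectivity, so the other components of $G$ correspond exactly to those of $G'$. The labels are therefore correct.

The recursion has depth $d=O(\log_m n)=O(1)$. Apart from its recursive calls, a call uses $O(1)$ operations of Section 2.2. In particular, $Q$ and $G'$ are built by letting each edge look up the new names of its endpoints and then removing loops and duplicates, and $s(X)$ is found by aggregation.

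Parallel calls proceed in lockstep, and those that finish early wait. The calls in progress at any one depth have disjoint vertex sets and planar graphs, so they occupy $O(n)$ words together. The total memory is thus $O(dn)=O(n)$. Lines 5 and 7 run one after the other, so the number of rounds satisfies $R(d)\le2R(d-1)+O(1)$. This gives $R(d)=O(2^d)=O(1)$. □

### 3.5. From the Disk Graph to a Threaded Graph.

We draw the selected edges on the grid and read the result as a black-and-white image. A *segment* is either an edge selected in Lemma 3.3, drawn straight, or a single core point. A cell is *black* if its closure meets a segment. Let $H$ be the graph on the black cells in which two cells are adjacent if they share a side.

There are $O(n)$ segments, and each makes $O(1)$ cells black. So $H$ has size $O(n)$, and it is built in $O(1)$ rounds by removing duplicate cells and looking up neighbors.

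**Lemma 3.5.** *Two core points are connected in $D$ if and only if their cells are connected in $H$. Moreover, $H$ is threaded by the single list that orders the black cells $(i,j)$ lexicographically by $(i,(-1)^ij)$.*

*Proof.* The cells made black by one segment are connected in $H$, because a segment through a grid vertex makes all four cells at that vertex black. Adjacent core points either share a cell or lie in two cells joined by a segment. This proves the forward direction.

For the converse, note that the ends of a segment lie in one component of $D$. We claim that two segments at distance at most $1/2$ belong to the same component. Every point of a segment is within $1/2$ of one of its ends. So if the two segments intersect, their ends nearest to a common point are at most $1$ apart. If they are disjoint, their distance is attained at an end of one of them. (If both closest points are interior, the segments are parallel, and the two points can slide until one reaches an end.) That end is within $1/2+1/2$ of an end of the other segment. The claim follows.

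Now take a path in $H$ from the cell of a core point $p$ to that of a core point $q$. For each cell on the path choose a segment that meets its closure, and add the segments $p$ and $q$ at the two ends of this sequence. Consecutive segments meet closed cells that are equal or share a side, so their distance is at most $\sqrt5/5<1/2$. By the claim, $p$ and $q$ are connected in $D$.

Finally, take a rectangle of cells that contains all black cells. The stated order goes up and down its columns alternately, so it is a Hamiltonian path of the rectangular grid graph. The union of this path and $H$ is a subgraph of the grid graph, hence planar. Contracting the non-black cells into black ones along the path yields $H^+$, which is therefore planar. □

### 3.6. DBSCAN with Arbitrary Components.

**Theorem 3.6.** *Fix $0<\eta<1$, and let $f=O(1)$ and $n^\eta\le m\le n$. DBSCAN on any $n$ points in the plane can be solved exactly and deterministically in $O(1)$ rounds, on $O(n/m)$ machines with $O(m)$ words each. In particular, the same bounds hold for the connected components of the unit disk graph of $n$ given points in the plane.*

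*Proof.* Find the core points by Lemma 3.2, select edges by Lemma 3.3, and build $H$. By Lemma 3.5, one sort threads $H$, so Theorem 3.4 labels its components. Each core point looks up the label of its cell, which is correct by Lemma 3.5. Lemma 3.2 then labels the remaining points. For unit disk graphs, take $f=1$. □

## 4. Conclusions and Open Problems

With a constant threshold and components that have constant diameter and fit in a machine, planar DBSCAN is a local problem, and one shuffle solves it. With a constant threshold and arbitrary components, it reduces to connectivity in a subgraph of the grid, where a vertex ordering can replace a drawing throughout the recursion.

The bound on the number of rounds in Theorem 3.4 is exponential in $1/\eta$, and we do not know whether it can be made polynomial. The counting in Lemma 3.2 takes $O(fn)$ total memory when $f$ is not constant. It would be interesting to know how much memory exact constant-round DBSCAN needs for large $f$.
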